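\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pto}{\stackrel{p}{\to}}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On a short proof of the high-dimensional limit theorem for product-PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Product-PCA (PPCA) is a variant of principal component analysis (PCA) that estimates eigenvalues from a matrix product built on two halves of the sample. For dimension proportional to sample size, Hung, Yeh and Huang (2024) obtain its limiting spectral distribution, its detection threshold, and the limits of its leading eigenvalues. The established route to such results passes through the spectrum separation theorems of Bai and Silverstein. In this article, we give a short proof of the whole theorem, including its PCA part, that quotes no limit theorem of random matrix theory. The point is that sampling sends a leading eigenvalue $\lambda$ to $\inf_{s>\lambda}\psi(s)$ on both sides of the threshold, where $\psi$ is the usual spike map. Every $\psi(s)$ is an upper bound, by one matrix inequality that is proved by adding the observations one at a time. The lower bound needs resolvent estimates on the negative half-line only. Four moments suffice, and the non-spiked eigenvalues need not stay near the limiting support.

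\medskip
\noindent{\bf Key words:} barrier method, high-dimensionality, PCA, random matrix theory, spiked model.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) summarizes a random vector by the leading part of the spectrum of its covariance matrix. Suppose that $X_1,\ldots,X_n$ are independent copies of a centered vector $X\in\mathbb{R}^p$ whose covariance matrix $\Sigma$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_p$. PCA estimates these by the ordered eigenvalues $\widetilde\Lambda={\rm diag}(\widetilde\lambda_1,\ldots,\widetilde\lambda_p)$ of $\widehat S=\frac1n\sum_iX_iX_i^\top$. Product-PCA (PPCA), proposed by Hung and Huang (2023) as a variant of the cross-data-matrix method of Yata and Aoshima (2010), first splits the sample into two halves, independently of the data. If $\widehat S_1$ and $\widehat S_2$ are the sample covariance matrices of the halves, its estimates are the ordered singular values $\widehat\Lambda={\rm diag}(\widehat\lambda_1,\ldots,\widehat\lambda_p)$ of $\widehat S_1^{1/2}\widehat S_2^{1/2}$.

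Hung, Yeh and Huang (2024, Theorem~1) determine the limits of $\widehat\Lambda$ when $p/n\to c$ and the spiked eigenvalues stay bounded. Their arXiv text does not include the appendix to which it refers for proofs, but their statement and references indicate the route: condition on one half of the sample, and apply the theory of the generalized spiked model (GSM) twice. That theory (Nadakuditi and Silverstein, 2010; Bai and Yao, 2012) carries nearly all of the difficulty. It rests on the generalized Mar\v{c}enko--Pastur theorem (Silverstein, 1995), the analysis of its support (Silverstein and Choi, 1995), a combinatorial norm bound (Yin, Bai and Krishnaiah, 1988), and the no-outlier and exact separation theorems of Bai and Silverstein (1998, 1999). The last two alone take fifty pages. The finite-rank arguments of Benaych-Georges and Nadakuditi (2011) and Noiry (2021) locate outliers more quickly, but to identify the largest eigenvalues they still take the absence of other outliers as an input.

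The aim of this work is to prove the theorem without any of these results. We keep the conditioning on one half of the sample, and replace the theory behind it by two lemmas, each proved from the Sherman--Morrison formula in under a page. The main one uses the barrier method of Batson, Spielman and Srivastava (2012), which Srivastava and Vershynin (2013) adapt to random vectors. Chafa\"{\i} and Tikhomirov (2018) obtain the sharp spectral edges for $\Sigma=I$ by this method, and ask whether it applies to other $\Sigma$. Our observation is that, once the barrier is started from a suitable matrix instead of a multiple of $I$, it gives the sharp upper bound for every $\Sigma$, whether or not a spike is present.

Section~2 states the theorem. Section~3 presents the proposition from which it follows, together with the two lemmas. Section~4 gives a brief discussion. Complete proofs are collected in the Appendix.

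\section{Asymptotic Properties of PPCA}

This section fixes the setting and states the theorem to be proved. For a symmetric $p\times p$ matrix $A$, write $\ell_j(A)$ for its $j$th largest eigenvalue and $F^A$ for its empirical spectral distribution (ESD). For a distribution $H$, write $u_H$ for the right end of its support, $\mu_H$ for its mean, and $H^2$ for its image under $t\mapsto t^2$. We work under three conditions.
\begin{itemize}
\item[(C1)] $X=\Sigma^{1/2}Z$, where the entries of $Z$ are independent, centered and of unit variance, and their fourth powers are integrable, uniformly over the entries and over $p$.
\item[(C2)] $p/n\to c\in(0,\infty)$.
\item[(C3)] $F^\Sigma\to H$ weakly, with $u_H<\infty$.
\end{itemize}
For entries drawn from one fixed law, (C1) asks only for a finite fourth moment.

\subsection{The case of GSM}

Define
\begin{align}
\theta_{c,H}(s)&=1+c\int\frac{t}{s-t}\,dH(t),\nonumber\\
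\psi_{c,H}(s)&=s\,\theta_{c,H}(s)=s+c\mu_H+c\int\frac{t^2}{s-t}\,dH(t),\label{psi}\\
\Psi(s)&=\frac1s\,\psi_{2c,H^2}(s^2)=s+c\int\Big(\frac{t^2}{s-t}+\frac{t^2}{s+t}\Big)dH(t).\nonumber
\end{align}
Values at $s=u_H$ are right limits, possibly infinite. On $(u_H,\infty)$, the functions $\psi_{c,H}$ and $\Psi$ are strictly convex (or equal to $s$, if $H=\delta_0$), and they tend to infinity with $s$. Hence there are unique minimizers
\[
\lambda'=\mathop{\rm argmin}_{s\ge u_H}\psi_{c,H}(s)\quad{\rm and}\quad \lambda^*=\mathop{\rm argmin}_{s\ge u_H}\Psi(s).
\]
The generalized Mar\v{c}enko--Pastur distribution $F=F_{c,H}$ on $[0,\infty)$ is defined as usual: $\underline F=(1-c)\delta_0+cF$ is the probability distribution whose Stieltjes transform $\underline m$ solves the Silverstein equation. In terms of $L=-1/\underline m$, that equation reads
\begin{equation}\label{silverstein}
\psi_{c,H}(L(z))=z\quad({\rm Im}\,z>0),\qquad{\rm where}\quad \frac1{L(z)}=\int\frac{d\underline F(t)}{z-t}=\frac{\theta_{c,F}(z)}{z}.
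\end{equation}

\begin{thm}[Hung, Yeh and Huang, 2024]\label{thm.main}
Let (C1)--(C3) hold, and fix $j$ such that $\lambda_j$ is bounded.\\
1. The PPCA eigenvalues behave as follows.
\begin{enumerate}
\item[(a)] Almost surely, $F^{\widehat\Lambda}\to G_{c,H}$ weakly, where $G_{c,H}(t)=F_{2c,F_{2c,H^2}}(t^2)$ for $t\ge0$.
\item[(b)] The support of $G_{c,H}$ ends at $b=\Psi(\lambda^*)$, and $\Psi(s)>b$ for $s>\lambda^*$. Whenever the system
\begin{equation}\label{threshold}
\psi_{2c,H^2}(s^2)\ge u_{F_{2c,H^2}},\qquad 2c\int\Big(\frac{t}{t-\psi_{2c,H^2}(s^2)}\Big)^2dF_{2c,H^2}(t)=1
\end{equation}
is solvable, $\lambda^*$ is its largest solution.
\item[(c)] $\widehat\lambda_j-\Psi(\lambda_j\vee\lambda^*)\pto0$. Thus $\widehat\lambda_j$ separates from the support and tends to $\psi_{2c,H^2}(\lambda_j^2)/\lambda_j$ for a fixed spike $\lambda_j>\lambda^*$, and it tends to $b$ if $\lambda_j\le\lambda^*$.
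\end{enumerate}
2. The PCA eigenvalues behave as follows.
\begin{enumerate}
\item[(a)] Almost surely, $F^{\widetilde\Lambda}\to F_{c,H}$ weakly.
\item[(b)] The support of $F_{c,H}$ ends at $b'=\psi_{c,H}(\lambda')$, and $\psi_{c,H}(s)>b'$ for $s>\lambda'$. Any $s\ge u_H$ with $c\int t^2(t-s)^{-2}dH(t)=1$ equals $\lambda'$.
\item[(c)] $\widetilde\lambda_j-\psi_{c,H}(\lambda_j\vee\lambda')\pto0$. Thus $\widetilde\lambda_j$ separates from the support and tends to $\psi_{c,H}(\lambda_j)$ for a fixed spike $\lambda_j>\lambda'$, and it tends to $b'$ if $\lambda_j\le\lambda'$.
\end{enumerate}
\end{thm}

Two points that are implicit in the original statement are made explicit here.
\begin{itemize}
\item
Hung, Yeh and Huang (2024) define the thresholds by the equations in (b). Defining them as minimizers selects the correct root (see Section~\ref{sec.ssm}), and also covers those $H$ for which there is no root.
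\item
Some uniformity in (C1) is necessary. Take $\Sigma=I$, and let the $k$th entry of $Z$ be symmetric with unit variance, of modulus $K\sqrt k$ with probability $K^{-4}k^{-2}$ and of constant modulus otherwise. All fourth moments are at most 2. With probability bounded away from zero, some observation has a large entry with $k>p/2$, and then $\widetilde\lambda_1\ge K^2p/(2n)$. For large $K$, this violates Part~2(c).
\end{itemize}

\subsection{The case of SSM}\label{sec.ssm}

The simple spiked model (SSM) has $H=\delta_{\sigma^2}$. The equation $\Psi'(s)=0$ is then $(s^2-\sigma^4)^2=2c\sigma^4(s^2+\sigma^4)$, so
\[
\lambda^*=\sigma^2\big(1+c+\sqrt{c^2+4c}\big)^{1/2}.
\]
This is the threshold in Theorem~4 of Hung, Yeh and Huang (2024), obtained without integrating against $F_{2c,H^2}$. When $\sigma^2=1$ and $c=1/2$, both $s^2=3$ and $s^2=3/2$ give $\psi_{2c,H^2}(s^2)=9/2$ and solve (\ref{threshold}). The threshold is the larger root $\sqrt3$.

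\section{The Effect of One Sampling Step}

This section isolates the statement from which both parts of Theorem~\ref{thm.main} follow. Write $X_i=\Sigma^{1/2}Z_i$ and $W=\frac1n\sum_iZ_iZ_i^\top$. For a matrix $T\succeq0$ and for $\lambda\ge u_H$, put
\[
S=T^{1/2}WT^{1/2}\quad{\rm and}\quad\Phi_{c,H}(\lambda)=\inf_{s>\lambda}\psi_{c,H}(s)=\psi_{c,H}(\lambda\vee\lambda').
\]

\begin{prop}\label{prop.step}
Assume (C1)--(C2). Let $T\succeq0$ be independent of $W$, with $F^T\to H$ weakly in probability and $u_H<\infty$. Write $F=F_{c,H}$.
\begin{enumerate}
\item[\rm(i)] $F^S\to F$ weakly in probability.
\item[\rm(ii)] $u_F=\Phi_{c,H}(u_H)$, and $\theta_{c,F}(\psi_{c,H}(s))=\theta_{c,H}(s)$ for $s>\lambda'$.
\item[\rm(iii)] If $j$ is fixed and $\ell_j(T)\pto\lambda<\infty$, then $\ell_j(S)\pto\Phi_{c,H}(\lambda)$.
\end{enumerate}
\end{prop}

\noindent In (iii), $\lambda\ge u_H$ holds automatically. The conclusions about $S$ have the same form as the hypotheses on $T$, so the proposition can be applied once for PCA and twice for PPCA with nothing to verify in between. By contrast, Bai and Yao (2012) require all non-spiked eigenvalues of $T$ to approach the support of $H$, which (C3) does not provide. The infimum form also removes the need to ask at which of the two steps a weak spike is lost.

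The upper bound in (iii) comes from the following inequality.

\begin{lemma}\label{lem.barrier}
Assume (C1) and fix $\theta>1$. If the nonrandom matrices $D\succ0$ satisfy $\limsup_n\tr D^{-1}<1-1/\theta$, then
\[
P\Big(\sum_{i=1}^nZ_iZ_i^\top\prec D+n\theta I\Big)\to1 .
\]
\end{lemma}

\noindent For $D=n\theta(sT^{-1}-I)$, the hypothesis becomes $\theta>\theta_{c,H}(s)$ and the conclusion becomes $\|S\|<s\theta$. This is how $\psi_{c,H}(s)$ arises. The proof uses the regularity shifts of Chafa\"{\i} and Tikhomirov (2018). Its Frobenius-norm shift and its one-step inequality appear in nearly the same form in Webb and Lynch-Davies (2026, Section~2 and inequality~(3.4)), who treat isotropic sub-Gaussian vectors. What we add is the general starting matrix, the above choice of it, and a plain union bound that suffices under four moments.

The remaining assertions come from a law of large numbers for the resolvent. Here and below, a scalar added to a matrix stands for that multiple of $I$.

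\begin{lemma}\label{lem.resolvent}
Assume (C1)--(C2). Let $T,B\succeq0$ be nonrandom, with $\|T\|$ and $\tr B$ bounded and $F^T\to H$ weakly. Then, for every $z<0$,
\[
\tr B\big\{S(z-S)^{-1}-T(L(z)-T)^{-1}\big\}\pto0 .
\]
\end{lemma}

\noindent Statements of this kind are classical (Silverstein, 1995; Bai, Miao and Pan, 2007), as is the leave-one-out argument that proves them. We include the proof because it is very short for $z<0$, where every denominator is at least 1. A spike $\lambda$ then reveals itself as a pole of $\lambda/(L(z)-\lambda)$, an idea used by Noiry (2021). Part (ii) of the proposition is the upper-edge case of Silverstein and Choi (1995), and is also proved below.

\section{Discussion}

This paper derives the limits of the PPCA and PCA eigenvalues from Lemmas~\ref{lem.barrier} and~\ref{lem.resolvent}. Beyond the definition of $F_{c,H}$ and textbook linear algebra and analysis, the argument uses only the three general concentration inequalities listed in Appendix~A.1. It involves no enumeration of paths, no resolvent estimate at points approaching the real axis, and no determinant equation for the outliers. The saving is possible because Theorem~\ref{thm.main} concerns the top of the spectrum, where a bound is a matrix inequality that can be maintained one observation at a time. The separation theorems also describe interior gaps and give almost sure limits of individual eigenvalues. Theorem~\ref{thm.main} asserts neither, and our argument does not provide them.

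\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Bai, Z. D., Miao, B. Q. and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. {\it Annals of Probability}, 35, 1532--1572.
\item Bai, Z. D. and Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. {\it Annals of Probability}, 26, 316--345.
\item Bai, Z. D. and Silverstein, J. W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. {\it Annals of Probability}, 27, 1536--1555.
\item Bai, Z. D. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. {\it Journal of Multivariate Analysis}, 106, 167--177.
\item Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. {\it SIAM Journal on Computing}, 41, 1704--1721.
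\item Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. {\it Advances in Mathematics}, 227, 494--521.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
\item Chafa\"{\i}, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. {\it Probability Theory and Related Fields}, 170, 847--889.
\item Hung, H. and Huang, S. Y. (2023). On the efficiency-loss free ordering-robustness of product-PCA. Preprint.
\item Hung, H., Yeh, C. C. and Huang, S. Y. (2024). On the asymptotic properties of product-PCA under the high-dimensional setting. arXiv:2407.19725.
\item Nadakuditi, R. R. and Silverstein, J. W. (2010). Fundamental limit of sample generalized eigenvalue based detection of signals in noise using relatively few signal-bearing and noise-only samples. {\it IEEE Journal of Selected Topics in Signal Processing}, 4, 468--480.
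\item Noiry, N. (2021). Spectral measures of spiked random matrices. {\it Journal of Theoretical Probability}, 34, 923--952.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. {\it Electronic Communications in Probability}, 18, no.~82.
\item Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. {\it Journal of Multivariate Analysis}, 55, 331--339.
\item Silverstein, J. W. and Choi, S. I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. {\it Journal of Multivariate Analysis}, 54, 295--309.
\item Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. {\it Annals of Probability}, 41, 3081--3111.
\item Webb, M. and Lynch-Davies, M. (2026). Sharp tail bounds for the extreme singular values of sub-Gaussian matrices. arXiv:2612.40048.
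\item Yata, K. and Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. {\it Journal of Multivariate Analysis}, 101, 2060--2077.
\item Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. {\it Probability Theory and Related Fields}, 78, 509--521.
\end{description}
}

\section*{Appendix}

\subsection*{A.1\quad Concentration inequalities}

We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\|\xi\|_q$ for the $L^q$ norm of a random variable. Let $f$ be a square-integrable function of $n$ independent arguments. We quote the following facts (Boucheron, Lugosi and Massart, 2013, Theorems~3.1 and~6.2; Rudelson and Vershynin, 2013, Theorem~1.1).
\begin{itemize}
\item {\it Efron--Stein.} If $f_i$ does not depend on the $i$th argument, then $\var f\le\sum_i\|f-f_i\|_2^2$.
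\item {\it Bounded differences.} If changing any one argument changes $f$ by at most $d$, then $P(|f-Ef|>t)\le2\exp\{-2t^2/(nd^2)\}$.
\item {\it Hanson--Wright.} If $U$ has independent centered entries bounded by $K$ and $\|A\|_F\le1$, then $P(|U^\top AU-EU^\top AU|>t)\le2e^{-\kappa t}$ for $t\ge1$, where $\kappa>0$ depends only on $K$.
\end{itemize}

\begin{lemma}\label{lem.quad}
Under (C1), uniformly in $p$ and in the nonrandom matrix $A$,
\[
\var(Z^\top AZ)\le C\|A\|_F^2\quad{\rm and}\quad P\big(|Z^\top AZ-\tr A|>t\|A\|_F\big)=o(t^{-2})\quad{\rm as}~t\to\infty .
\]
\end{lemma}

\begin{proof}
We may take $A$ symmetric with $\|A\|_F=1$. If the pairs $(U_k,V_k)$ are independent and centered, then the terms $A_{kk}U_kV_k$ and $A_{kl}(U_kV_l+U_lV_k)$, $k<l$, of $U^\top AV$ are uncorrelated. Hence
\begin{equation}\label{bilinear}
\var(U^\top AV)\le2\max_k\|U_k\|_4^2\,\max_k\|V_k\|_4^2 ,
\end{equation}
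which gives the first claim. Now write $Z=U+V$, where $U$ is obtained by setting to zero the entries of modulus above $K$ and then centering. Then
\[
Z^\top AZ=U^\top AU+(Z+U)^\top AV .
\]
By (C1) and (\ref{bilinear}), the last term has variance at most any given $\varepsilon$ once $K$ is large. By the Hanson--Wright and Chebyshev inequalities, the probability in question is at most $2e^{-\kappa t/2}+4\varepsilon/t^2$ for $t\ge2$.
\end{proof}

\subsection*{A.2\quad Proof of Lemma~\ref{lem.barrier}}

Choose $a\in(1,\theta)$ and $\phi$ with $\tr D^{-1}\le\phi<1-1/a$ for large $n$, and put $\varepsilon=(\theta-a)/2$. Start from $D_0=D$. Given $D_{i-1}\succ0$, let $\omega_i$ be the least $\omega\ge0$ for which $\tr(D_{i-1}+\omega)^{-2}\le1/(\varepsilon n)$, and set
\[
R=(D_{i-1}+\omega_i)^{-1},\qquad \xi_i=\frac{Z_i^\top R^2Z_i}{\tr R^2},\qquad D_i=D_{i-1}+\omega_i+a\xi_i-Z_iZ_i^\top .
\]
With $q=Z_i^\top RZ_i$, call step $i$ successful if
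\begin{equation}\label{success}
q+\|R\|\xi_i\le1-1/a .
\end{equation}
At the first failure, stop and set all later $\xi_i$ equal to 1.

We claim that a successful step gives
\begin{equation}\label{potential}
D_i\succ0\quad{\rm and}\quad\tr D_i^{-1}\le\tr R\le\tr D_{i-1}^{-1}-\frac{\omega_i}{\varepsilon n}.
\end{equation}
The last inequality holds at every step, because $\tr(D_{i-1}+\omega)^{-1}$ has derivative below $-1/(\varepsilon n)$ for $0\le\omega<\omega_i$. For the rest, put $\delta=a\xi_i$ and $R_\delta=(R^{-1}+\delta)^{-1}$. This matrix commutes with $R$ and satisfies $R/(1+\delta\|R\|)\preceq R_\delta\preceq R$. Since $Z_i^\top R_\delta Z_i\le q<1$, we have $D_i=R_\delta^{-1}-Z_iZ_i^\top\succ0$. The Sherman--Morrison formula and $R-R_\delta=\delta RR_\delta$ give
\[
\tr D_i^{-1}-\tr R=\frac{Z_i^\top R_\delta^2Z_i}{1-Z_i^\top R_\delta Z_i}-\delta\tr(RR_\delta)
\le\xi_i\tr(R^2)\Big\{\frac1{1-q}-\frac{a}{1+a\xi_i\|R\|}\Big\}.
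\]
The expression in braces is nonpositive by (\ref{success}), which proves (\ref{potential}).

Next, suppose that all steps before the $i$th are successful, so that $\tr R\le\phi$. The left side of (\ref{success}) is $Z_i^\top AZ_i$, where $A=R+\|R\|R^2/\tr R^2$ depends only on $Z_1,\ldots,Z_{i-1}$. Since $\|R\|\le\|R\|_F\le(\varepsilon n)^{-1/2}$,
\[
\tr A\le\phi+(\varepsilon n)^{-1/2}\quad{\rm and}\quad\|A\|_F\le2(\varepsilon n)^{-1/2}.
\]
By Lemma~\ref{lem.quad}, step $i$ fails with conditional probability $o(1/n)$, uniformly in $i$ and in the past. So all $n$ steps succeed with probability tending to one. On that event $D_n\succ0$, and summing (\ref{potential}) gives $\sum_i\omega_i\le\varepsilon n$.

Finally, the $\xi_i-1$ are martingale differences with bounded variance by Lemma~\ref{lem.quad}, so $\frac1n\sum_i\xi_i\pto1$. As $\varepsilon+a<\theta$, with probability tending to one we have
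\[
\sum_iZ_iZ_i^\top=D+\sum_i(\omega_i+a\xi_i)-D_n\prec D+n\theta I .\tag*{$\square$}
\]

\subsection*{A.3\quad Proof of Lemma~\ref{lem.resolvent}}

Put $w=-z>0$ and $\vartheta=z/L(z)$. We have $L(z)<0$, so $\vartheta>0$ and (\ref{silverstein}) extends to $z$ by continuity. There it reads
\begin{equation}\label{fixed}
\vartheta+c\int\frac{\vartheta t}{w+\vartheta t}\,dH(t)=1 .
\end{equation}
The left side is strictly increasing in $\vartheta\ge0$, so the root is unique. With $Q=(S+w)^{-1}$, the assertion of the lemma is that $\tr B\{Q-(w+\vartheta T)^{-1}\}\pto0$.

Let $x_i=T^{1/2}Z_i/\sqrt n$, $Q_i=(S-x_ix_i^\top+w)^{-1}$ and $q_i=x_i^\top Q_ix_i\ge0$. The matrix $Q_i$ is independent of $x_i$, its norm is at most $1/w$, and the Sherman--Morrison formula gives
\[
Q_i-Q=\frac{Q_ix_ix_i^\top Q_i}{1+q_i},\qquad Qx_i=\frac{Q_ix_i}{1+q_i}.
\]
Thus $0\le\tr B(Q_i-Q)\le x_i^\top Q_iBQ_ix_i$. The right side is a quadratic form in $Z_i$ whose matrix is positive semidefinite with trace $O(1/n)$. By Lemma~\ref{lem.quad} and the Efron--Stein inequality,
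\begin{equation}\label{variance}
\|\tr B(Q_i-Q)\|_2=O(1/n)\quad{\rm and}\quad\var(\tr BQ)=O(1/n).
\end{equation}

It remains to identify $EQ$. Put $\tau=E\tr(TQ)/n$ and $\vartheta_n=1/(1+\tau)$. Lemma~\ref{lem.quad} gives $\|q_1-\tr(TQ_1)/n\|_2=O(n^{-1/2})$. Together with (\ref{variance}) for $B=T/n$, this yields
\[
\|(1+q_1)^{-1}-\vartheta_n\|_2\le\|q_1-\tau\|_2=O(n^{-1/2}).
\]
For unit vectors $u$ and $v$, the variable $n\,u^\top Q_1x_1x_1^\top v$ is bounded in $L^2$, again by Lemma~\ref{lem.quad}. Since $I-wQ=\sum_iQx_ix_i^\top$, the Cauchy--Schwarz inequality gives, uniformly in $u$ and $v$,
\[
u^\top(I-wEQ)v=E\,\frac{n\,u^\top Q_1x_1x_1^\top v}{1+q_1}=\vartheta_n\,u^\top(EQ_1)Tv+O(n^{-1/2}).
\]
Also $\|EQ_1-EQ\|=O(1/n)$, by (\ref{variance}) with $B=vv^\top$. Hence $\|I-(EQ)(w+\vartheta_nT)\|\to0$, and so $\|EQ-(w+\vartheta_nT)^{-1}\|\to0$. Substituting this in $\vartheta_n+\vartheta_n\tau=1$ shows that every limit point of $\vartheta_n\in(0,1]$ solves (\ref{fixed}). Therefore $\vartheta_n\to\vartheta$, and (\ref{variance}) completes the proof.\qed

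\subsection*{A.4\quad Proof of Proposition~\ref{prop.step}}

Every subsequence has a further subsequence along which the hypotheses on $T$ hold almost surely. By conditioning, we may therefore take $T$ nonrandom. Write $\psi=\psi_{c,H}$ and $\Phi=\Phi_{c,H}$, and let $T\wedge x$ denote $T$ with its eigenvalues capped at $x$. Since $S$ has the same eigenvalues as $W^{1/2}TW^{1/2}$, Weyl's inequalities give two facts. Each $\ell_i(S)$ is nondecreasing in $T$. If $T$ is changed by a matrix of rank at most $k$, the resulting $S'$ satisfies $\ell_{i+k}(S)\le\ell_i(S')$ and $\sup|F^S-F^{S'}|\le k/p$.

\medskip\noindent{\bf Step 1: proof of (i).}
Replacing $T$ by $T\wedge(u_H+1)$ is a change of rank $o(p)$, so for this step we may assume that $\|T\|$ is bounded. For $z<0$, Lemma~\ref{lem.resolvent} with $B=I/p$ and (\ref{silverstein}) give
\[
\theta_{c,F^S}(z)\pto\theta_{c,H}(L(z))=z/L(z)=\theta_{c,F}(z).
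\]
So the Stieltjes transform of $F^S$ converges in probability to that of $F$ on the negative half-line, which implies (i).

\medskip\noindent{\bf Step 2: the upper bound.}
We show that
\begin{equation}\label{upper}
\limsup\|T\|\le\lambda\quad\Longrightarrow\quad\|S\|\le\Phi(\lambda)+o_p(1).
\end{equation}
Adding $I/n$ to $T$, we may assume $T\succ0$. Fix $s>\lambda$ and $\theta>\theta_{c,H}(s)$. For large $n$, the matrix $D=n\theta(sT^{-1}-I)$ is positive definite, and
\[
\tr D^{-1}=\frac{\tr T(s-T)^{-1}}{n\theta}\to\frac{\theta_{c,H}(s)-1}{\theta}<1-\frac1\theta .
\]
By Lemma~\ref{lem.barrier}, with probability tending to one $W\prec s\theta T^{-1}$, that is, $\|S\|<s\theta$. The infimum of $s\theta$ over the admissible pairs is $\Phi(\lambda)$.

\medskip\noindent{\bf Step 3: proof of (ii).}
The ESD of $T\wedge u_H$ also tends to $H$. Applying (i) and (\ref{upper}) to this matrix gives $u_F\le\Phi(u_H)=\psi(\lambda')$.

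By its definition, $L$ is analytic off $[0,u_F]$, preserves the upper and lower half-planes, and maps $(u_F,\infty)$ increasingly onto some $(s_0,\infty)$ with $s_0\ge0$. By (\ref{psi}), the imaginary part of (\ref{silverstein}) is
\[
{\rm Im}\,z={\rm Im}\,L(z)\Big\{1-c\int\frac{t^2}{|L(z)-t|^2}\,dH(t)\Big\},
\]
so the expression in braces is positive. Letting $z$ approach a point of $(u_F,\infty)$, Fatou's lemma gives $c\int t^2(s-t)^{-2}dH(t)\le1$ for every $s>s_0$. This forces $s_0\ge u_H$. Otherwise $H$ would charge $(s_0,u_H]$, and integrating the bound over $s\in(s_0,u_H)$ would make its left side infinite by Tonelli's theorem.

Hence $\psi(L(x))=x$ for $x>u_F$, by continuity. Letting $x\downarrow u_F$ gives $\psi(s_0)=u_F\le\psi(\lambda')$. As $\lambda'$ is the unique minimizer, $s_0=\lambda'$ and $u_F=\psi(\lambda')$. For $s>\lambda'$, we conclude that $L(\psi(s))=s$, and then $\theta_{c,F}(\psi(s))=\psi(s)/s=\theta_{c,H}(s)$.

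\medskip\noindent{\bf Step 4: proof of (iii).}
Replacing $T$ by $T\wedge\ell_j(T)$ is a decrease of rank less than $j$, so the resulting $S'$ satisfies $\ell_j(S')\le\ell_j(S)\le\ell_1(S')$. By (\ref{upper}), $\ell_1(S')\le\Phi(\lambda)+o_p(1)$. It thus suffices to prove $\ell_j(S)\ge\Phi(\lambda)-o_p(1)$ when $\ell_1(T)=\cdots=\ell_j(T)$. If $\lambda\le\lambda'$, then $\Phi(\lambda)=u_F$, and this follows from (i).

Let $\lambda>\lambda'$, and let the columns of $\Gamma$ be $j$ orthonormal leading eigenvectors of $T$. Lemma~\ref{lem.resolvent} and polarization give
\begin{equation}\label{compress}
M(z):=\Gamma^\top S(z-S)^{-1}\Gamma\pto\frac{\lambda}{L(z)-\lambda}\,I_j\qquad(z<0).
\end{equation}
Passing to subsequences, we may assume that almost surely this convergence holds at all negative rationals and $\limsup\|S\|\le\psi(\lambda)$. Fix $s>\lambda$ and $x\in(\psi(\lambda),\psi(s))$. On the domain $\mathbb{C}\setminus[0,x]$, the functions $M$ are eventually analytic and locally uniformly bounded. The right side of (\ref{compress}) is analytic there too, since $L\ne\lambda$. By Vitali's theorem, the convergence extends to $z=\psi(s)$, where $L(z)=s$. The Courant--Fischer principle now gives, for large $n$,
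\[
\frac{\ell_j(S)}{\psi(s)-\ell_j(S)}\ge\ell_j\big(M(\psi(s))\big)\to\frac{\lambda}{s-\lambda}.
\]
Hence $\liminf\ell_j(S)\ge\lambda\psi(s)/s$, and the right side tends to $\psi(\lambda)=\Phi(\lambda)$ as $s\downarrow\lambda$.\qed

\subsection*{A.5\quad Proof of Theorem~\ref{thm.main}}

For the statements in probability, we may pass to a subsequence along which $\lambda_j\to\lambda$, and then $\lambda\ge u_H$ by (C3). We first prove (a) in probability.

\medskip\noindent{\bf PCA.}
Apply Proposition~\ref{prop.step} with $T=\Sigma$. The equation in 2(b) says that the right derivative of the convex function $\psi_{c,H}$ vanishes at $s$, so that $s=\lambda'$.

\medskip\noindent{\bf PPCA.}
Write $\widehat S_k=\Sigma^{1/2}W_k\Sigma^{1/2}$. The matrices $W_1$ and $W_2$ are independent, and each has limiting dimension-to-sample ratio $2c$. Since $AB$ and $BA$ have the same eigenvalues, the $\widehat\lambda_i^2$ are the eigenvalues of $\widehat S_1\widehat S_2$, and hence of
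\[
T^{1/2}W_2T^{1/2},\qquad{\rm where}\quad T=\Sigma W_1\Sigma .
\]
Put $F=F_{2c,H^2}$ and $\psi=\psi_{2c,H^2}$. Proposition~\ref{prop.step}, applied to $(\Sigma^2,W_1)$ and then to $(T,W_2)$, gives $F^{\widehat\Lambda^2}\to F_{2c,F}$, which is 1(a). It also gives
\begin{equation}\label{compose}
\widehat\lambda_j^2\pto\Phi_{2c,F}\big(\Phi_{2c,H^2}(\lambda^2)\big)\quad{\rm and}\quad u_{G_{c,H}}^2=\Phi_{2c,F}\big(\Phi_{2c,H^2}(u_H^2)\big).
\end{equation}
Let $s_1$ minimize $\psi(s^2)$ over $s\ge u_H$. By Proposition~\ref{prop.step}(ii), $s\mapsto\psi(s^2)$ maps $[s_1,\infty)$ increasingly onto $[u_F,\infty)$, and
\begin{equation}\label{square}
\psi_{2c,F}(\psi(s^2))=\psi(s^2)\,\theta_{2c,H^2}(s^2)=\Psi(s)^2\qquad(s>s_1).
\end{equation}
Moreover $\lambda^*\ge s_1$, because $\Psi(s)=\psi(s^2)/s$ decreases on $(u_H,s_1]$. Therefore
\[
\Phi_{2c,F}\big(\Phi_{2c,H^2}(\lambda^2)\big)=\inf_{s>\lambda\vee s_1}\Psi(s)^2=\Psi(\lambda\vee\lambda^*)^2\qquad(\lambda\ge u_H).
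\]
With (\ref{compose}), this proves 1(c) and $u_{G_{c,H}}=b$. Uniqueness of the minimizer gives $\Psi(s)>b$ for $s>\lambda^*$.

The system (\ref{threshold}) says that $\psi(s^2)$ lies in $[u_F,\infty)$ and is a zero of the right derivative of the convex function $\psi_{2c,F}$. Such a zero is the minimizer of $\psi_{2c,F}$, which equals $\psi(\lambda^{*2})$ by (\ref{square}). So if (\ref{threshold}) is solvable, then $\lambda^*$ solves it. No $s>\lambda^*$ does, since $\psi(s^2)>\psi(\lambda^{*2})$ for such $s$. This completes 1(b).

\medskip\noindent{\bf Almost sure convergence in (a).}
Condition on the split. Replacing one observation changes $\widehat S$ by a matrix of rank at most two. It does the same to one of $\widehat S_1^{1/2}\widehat S_2\widehat S_1^{1/2}$ and $\widehat S_2^{1/2}\widehat S_1\widehat S_2^{1/2}$, both of which have eigenvalues $\widehat\lambda_i^2$. So $F^{\widetilde\Lambda}(t)$ and $F^{\widehat\Lambda}(t)$ change by at most $2/p$. By the bounded differences inequality and the Borel--Cantelli lemma, each differs from its mean by $o(1)$ almost surely. By the convergence in probability proved above, the means converge at every continuity point $t$ of the respective limit. Taking a countable dense set of such $t$ finishes the proof.\qed

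\end{document}
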